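# How Many Rounds Does Robust PCA Need? Tight Bounds under Malicious Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many rounds of measurement are needed to estimate a mean, or to cluster a logconcave mixture, in $\mathbb{R}^n$ under malicious noise. In each round the algorithm learns polynomially many averages over fresh samples, and the noise may change between rounds. Brubaker's Robust PCA alternates outlier removal and projection $\log n$ times. We show that no algorithm of this kind can avoid such an alternation. With $r$ rounds, the best possible error is $n^{1/(2r)}$, up to a constant factor for $r\ge\ln\ln n$ and up to a polylogarithmic factor for smaller $r$. In particular, $\Theta(\log n)$ rounds are necessary and sufficient for dimension-free error, and for clustering at dimension-free separation. The lower bound holds for spherical Gaussians and for algorithms with unlimited running time. In contrast, if the noise distribution never changes, then $O(\log\log n)$ rounds give dimension-free error for every logconcave distribution.

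## 1 Introduction

A few bad points can ruin principal components analysis. Brubaker [1] showed how to repair it well enough to cluster noisy logconcave mixtures. His Robust PCA draws a fresh sample, discards distant points, keeps the top half of the spectrum, and repeats. After about $\log n$ iterations the dimension is small. The cost is a polylogarithmic factor in the separation required between the components. Later algorithms achieve dimension-free guarantees, and the fastest of them still alternate between measuring the data and deciding what to discard.

This paper asks whether the alternation is necessary, and how much each iteration is worth. The question matters whenever the analyst sees averages rather than points. In federated or locally private data collection, for example, one more average is cheap. One more round requires a new broadcast and a new cohort of users, and it gives an attacker the chance to supply different data.

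Let $F=w_1F_1+\dots+w_kF_k$ be a mixture whose weights are at least a known constant $w$. Each $F_i$ has covariance at most $I$ and mean $\mu_i$, with $\|\mu_i\|\le n$. (Any polynomial bound would do.) In round $j$, an $\epsilon$-*noisy source* produces points from

$$P_j=(1-\epsilon)F+\epsilon Q_j ,$$

where $Q_j$ is arbitrary. As in the malicious noise model of [1, 2], nothing ties the noise of one round to the noise of another. If all the $Q_j$ are equal, we call the noise *stationary*.

In round $j$ the algorithm submits a batch of statistical queries [3]. A query is a measurable function $f:\mathbb{R}^n\to[-1,1]$, and its answer is any number within $\tau$ of $E_{P_j}f$. We write $q$ for the total number of queries. An algorithm is *efficient* if $q$, $1/\tau$ and its running time are polynomial in $n$ for fixed $w$.

### 1.1 Results

The first theorem is the upper bound. It holds even if $Q_j$ is chosen after the queries of round $j$ are announced.

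**Theorem 1.** *Let $\epsilon\le w/4$. There is a constant $C$, depending only on $w$, such that the following hold for every $r\ge1$, with success probability $0.99$.*

1. *If $k=1$, an efficient $r$-round algorithm returns $\hat\mu$ with $\|\hat\mu-\mu_1\|\le Cn^{1/(2r)}$.*
2. *Suppose that the components are logconcave and that $\|\mu_i-\mu_j\|\ge C(n^{1/(2r)}+\log(1/\eta))$ for $i\ne j$. Then an efficient $(r+1)$-round algorithm returns a partition of $\mathbb{R}^n$ into $k$ polyhedra that misclassifies a point from $F$ with probability at most $\eta$.*

Our main result is the matching lower bound. Its noise distributions are all fixed before the algorithm starts.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $0<\epsilon\le1/2$ and $b\ge1$. Put*

$$\Delta=c\,\epsilon\, b^{-5/2}\left(\frac{n}{(b\ln n)^7}\right)^{1/(2r)},$$

*and suppose that $\Delta\ge\epsilon$. Consider any randomized $r$-round algorithm with $q/\tau\le n^b$.*

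1. *For some $F=N(\mu,I)$, some $\epsilon$-noisy source and some valid answers, it achieves $\|\hat\mu-\mu\|<\Delta$ with probability at most $0.51$.*
2. *For some equal-weight mixture of two Gaussians with covariance $I$ and means $\sqrt3\Delta$ apart, some $\epsilon$-noisy source and some valid answers, it finds a partition with error below $1/4$ with probability at most $0.68$.*

For constant $\epsilon$ and $b$, the two error bounds differ by a factor of $O((\ln n)^{7/(2r)})$, which is constant once $r\ge\ln\ln n$. Up to logarithms, one round gives error $n^{1/2}$, two give $n^{1/4}$, and three give $n^{1/6}$. These exponents do not improve even if $q/\tau=\exp(n^{o(1)})$. **Constant error, and clustering at constant separation, take $\Theta(\log n)$ rounds.**

The adversary's freedom to change the noise is essential to this bound.

**Theorem 3.** *Let $k=1$, let $F$ be logconcave, and let the noise be stationary with $\epsilon\le1/4$. An efficient algorithm with $O(\log\log n)$ rounds estimates the mean to within $O(1)$, with probability $0.99$.*

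Malicious and stationary noise are therefore exponentially far apart in round complexity. Standard simulations carry all three theorems to distributed protocols.

**Corollary 4.** *Suppose that each of $N$ users sends one message, and that the users of round $j$ hold independent samples from $P_j$. Suppose that each message has at most $\ell$ bits or is $\ell$-differentially private, where $\ell\ge1$. Then Theorem 2 holds for $r$-round protocols with $b=\max\{1,C(\ell+\ln N)/\ln n\}$, with its probabilities increased by $0.01$. Conversely, the algorithms of Theorems 1 and 3 can be simulated by polynomially many users who each send one $1$-differentially private bit.*

The lower bound concerns access through averages or restricted messages. An algorithm that holds a raw sample can do all of its iterations on that sample. The algorithm of [1] also inspects individual points, so what we prove optimal is its schedule of measurements. Our clustering algorithm is less general than that of [1] in two respects: it treats $w$ as a constant, and it uses a common variance bound for all the components.

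### 1.2 Previous Work

Lai, Rao and Vempala [4] developed dimension halving into a robust mean estimator, whose error has a factor of $\sqrt{\log n}$. Diakonikolas et al. [5] obtained dimension-free error by filtering. Dong, Hopkins and Li [6] used matrix multiplicative weights to reduce the number of filtering steps to a polylogarithm. Diakonikolas, Kane, Pensia and Pittas [7] gave a small-memory filter for a stream with stationary noise. Given raw samples, dimension-free robust clustering is known under weak assumptions [8].

Our upper bound is a soft form of the dimension reduction in [1, 4], and it uses a matrix potential in the spirit of [6]. Its update $\exp(\ln M+\ln\Sigma)$ is the matrix Bayes rule of Warmuth and Kuzmin [9]. Theorem 3 uses the lift $x\mapsto xx^T$, which appears in [4, 5] for covariance estimation.

Diakonikolas, Kane and Stewart [10] proved statistical query lower bounds by matching moments in a hidden direction, using Gaussian quadrature. Diakonikolas, Kane, Ren and Sun [11] bounded the high-degree part of a query directly under a random rotation. We use both ideas. Those bounds concern tasks that remain hard with any number of rounds.

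Kasiviswanathan et al. [12] related local privacy to statistical queries and separated one round from many. Dagan and Feldman [13] used moment matching to prove one-round lower bounds for margin classification and convex optimization. Revealing one layer of a random instance per round goes back at least to Nemirovski [14]. The new step here is a moment-matching construction that preserves the distribution of the norm. It hides the mean for one round at the cost of a factor of roughly $\Delta^2/\epsilon^2$ in the dimension.

Blanc, Lange, Malik and Tan [15] and Blanc and Valiant [16] proved equivalences between adversaries who corrupt a sample and adversaries who corrupt a distribution. There the algorithm works from a single corrupted sample. Theorems 2 and 3 show that no round-preserving equivalence holds when each round has its own sample.

## 2 Algorithm

Dimension halving makes a final decision about half of the directions in each iteration. The errors of these decisions are orthogonal, and they accumulate. We instead keep every direction and maintain a weight matrix $M\succeq0$ of trace one. Write $\|z\|_M^2=z^TMz$. Each round produces an ellipsoid around the mean that is small in the directions emphasized by $M$. The weight then moves to the directions in which that ellipsoid was large.

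### 2.1 Localizing the Components

Removing outliers ordinarily requires a center, and finding a center would cost a round. We avoid this cost by grouping points according to a random two-dimensional *tag*. Two dimensions suffice because a point at distance $R$ from a mean receives a nearby tag with probability $O(1/R^2)$.

For a set $S$, let $c_S$ be its centroid under the current distribution $P$, and let $\Gamma_S=E_P[1_S(x-c_S)(x-c_S)^T]$. Call $S$ *heavy* if $P(S)\ge w/(8k)$.

**Algorithm 1** Localize

Input: a matrix $M\succeq0$ of trace one. Output: a matrix $\Sigma$ and at most $k$ centers.

1. Let $h=\lceil15/\sqrt w\rceil$, and let $\mathcal B$ be the ball of radius $R=n+10\sqrt{n/w}$ about the origin.
2. Draw polynomially many tags $T=GM^{1/2}$, where each $G$ is a $2\times n$ standard Gaussian matrix.
3. For each tag and all $p_1,\dots,p_k\in\mathbb Z^2$ within distance $1$ of $T\mathcal B$, form the family of cells
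$$S_i=\{x\in\mathcal B:\|Tx-p_i\|_\infty\le2h\}\setminus(S_1\cup\dots\cup S_{i-1}).$$
In one round, measure the mass and the first two moments of every cell.
4. Among the families of total mass at least $1-w/2$, choose one that minimizes $\operatorname{tr}(M\Sigma)$, where $\Sigma=I+\sum_{S_i\text{ heavy}}\Gamma_{S_i}$. Return $\Sigma$ and the centroids of its heavy cells.

### 2.2 Soft Robust PCA

**Algorithm 2** Soft Robust PCA

Input: an integer $r\le\lceil\log_2n\rceil$. Output: a list $\mathcal C$ of at most $k^r$ points.

1. Let $H_0=0$.
2. For $j=1,\dots,r$:
   - (a) Let $M_j=e^{H_{j-1}}/\operatorname{tr}e^{H_{j-1}}$.
   - (b) Run Localize on $M_j$, and let $\Sigma_j$ be the matrix returned.
   - (c) Let $H_j=H_{j-1}+\ln\Sigma_j$.
3. For each way of choosing one center $c_j$ from every round, add to $\mathcal C$ the minimizer of
$$\Phi(x)=\frac1r\sum_{j=1}^r(x-c_j)^T\Sigma_j^{-1}(x-c_j).$$

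When $k=1$, the list consists of a single point.

### 2.3 Clustering Noisy Mixtures

One more round selects $k$ members of the list by a tournament.

**Algorithm 3** Cluster

Input: a list $\mathcal C$ and an error bound $E$. Output: $k$ polyhedra.

1. Let $D=2E+\sqrt{40k/w}$. A *challenger* to $(c_1,\dots,c_k)\in\mathcal C^k$ is a point $c\in\mathcal C$ at distance at least $D$ from every $c_j$.
2. For each tuple and each challenger, measure the mass of $\{x:\|x-c\|<\|x-c_j\|\text{ for all }j\}$.
3. Choose a tuple all of whose challengers have mass below $w/2$. Return its Voronoi cells.

## 3 Preliminaries

Every quantity that our algorithms measure is the expectation of a polynomially bounded function, so it is available to any inverse polynomial accuracy. We analyze the algorithms as if the answers were exact. This is harmless because the mass thresholds have constant slack, centroids are used only for sets of constant mass, and each measured matrix is added to $I$ or compared with a threshold of at least $1$.

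### 3.1 Sets that Overlap a Component

**Lemma 5.** *Suppose that $P\ge aF'$, where $F'$ has mean $\mu$ and covariance at most $\kappa I$. If $aF'(S)\ge\theta>0$, then for every $c$,*

$$(\mu-c)(\mu-c)^T\preceq\frac2\theta\Big(\kappa I+E_P[1_S(x-c)(x-c)^T]\Big).$$

*Proof.* Integrate $\langle v,\mu-c\rangle^2\le2\langle v,\mu-x\rangle^2+2\langle v,x-c\rangle^2$ over $S$ against $aF'$. □

### 3.2 A Spectral Lemma

**Lemma 6.** *Let $\Sigma_1,\dots,\Sigma_r$ be positive definite $n\times n$ matrices, and define $H_j$ and $M_j$ as in Algorithm 2. If $\operatorname{tr}(M_j\Sigma_j)\le\lambda$ for all $j$, then*

$$\frac1r\sum_j\Sigma_j^{-1}\succeq\frac{I}{\lambda n^{1/r}}.$$

*Proof.* The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$. It gives

$$\operatorname{tr}e^{H_j}\le\operatorname{tr}(e^{H_{j-1}}\Sigma_j)\le\lambda\operatorname{tr}e^{H_{j-1}}.$$

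Hence $H_r\preceq\ln(n\lambda^r)I$. For a unit vector $v$, two applications of Jensen's inequality give

$$\frac1r\sum_jv^T\Sigma_j^{-1}v\ge\frac1r\sum_je^{-v^T(\ln\Sigma_j)v}\ge e^{-v^TH_rv/r}\ge\frac1{\lambda n^{1/r}}.\qquad□$$

### 3.3 Spherical Harmonics

Let $d\ge3$, and give the sphere of radius $\rho$ in $\mathbb{R}^d$ its uniform probability measure. A bounded function on this sphere has an orthogonal expansion $f=\sum_{l\ge0}f_l$, where $f_l$ is a homogeneous harmonic polynomial of degree $l$. Let $\psi_l$ be the Gegenbauer polynomial for dimension $d$, normalized by $\psi_l(1)=1$. We use four standard facts; see [17].

**(H1)** For $\|y\|<\rho$, the Poisson kernel defines a probability measure $\Pi_y$ on the sphere with $\int f\,d\Pi_y=\sum_lf_l(y)$.

**(H2)** For Haar-distributed $g\in O(d)$, the variables $f_l(gy)$ and $f_{l'}(gy')$ are orthogonal when $l\ne l'$. If $u$ is the cosine of the angle between $y$ and $y'$, then

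$$E_g[f_l(gy)f_l(gy')]=\|f_l\|_2^2\left(\frac{\|y\|\|y'\|}{\rho^2}\right)^l\psi_l(u).$$

**(H3)** (Laplace's formula.) We have $\psi_l(u)=E(u+\mathrm i\xi\sqrt{1-u^2})^l$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb{R}^{d-1}$.

**(H4)** (Rodrigues' formula, integrated by parts.) For real $z$,

$$\int_{-1}^1e^{zu}\psi_l(u)(1-u^2)^{\frac{d-3}2}du=\frac{z^l}{(d-1)(d+1)\cdots(d+2l-3)}\int_{-1}^1e^{zu}(1-u^2)^{l+\frac{d-3}2}du .$$

Let $F_\rho$ be $N(\Delta e_1,I_d)$ conditioned on $\|x\|=\rho$. Its density on the sphere is proportional to $e^{\rho\Delta u}$, where $u=x_1/\rho$. Averaging $f_l$ over the rotations that fix $e_1$ gives $f_l(\rho e_1)\psi_l(u)$. So (H4) yields

$$E_{F_\rho}f_l=\lambda_lf_l(e_1),\qquad\text{where }\lambda_0=1\text{ and }0\le\lambda_l\le\left(\frac{\rho^2\Delta}{d-1}\right)^l.\tag{1}$$

### 3.4 Matching Moments

The first lemma says that, to a polynomial, a point mass looks like a signed combination of wide Gaussians.

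**Lemma 7.** *For each $t\ge1$ there are reals $a_1,\dots,a_t$ with $A=\sum_i|a_i|\le2\sqrt t$ such that the following holds. If $p$ is a polynomial on $\mathbb{R}^m$ of degree at most $t$, $Z\sim N(0,I_m)$ and $s>0$, then $p(0)=\sum_ia_iE\,p(isZ)$.*

*Proof.* The function $i\mapsto E\,p(isZ)$ is an even polynomial of degree less than $2t$. Its central difference of order $2t$ therefore vanishes. This gives the identity with $a_i=2(-1)^{i+1}\binom{2t}{t+i}/\binom{2t}t$. Moreover, $A<4^t/\binom{2t}t\le2\sqrt t$. □

The second lemma realizes a small perturbation of the Gaussian moments by a bounded random variable.

**Lemma 8.** *Let $Z\sim N(0,1)$, and for univariate polynomials define*

$$\mathcal L(p)=E\,p(Z)+\sum_{l\ge1}\gamma_lE\,p^{(l)}(Z),\qquad\text{where }\sum_{l\ge1}|\gamma_l|(2\sqrt t)^l\le\tfrac12 .$$

*There is a random variable $\omega$ with $|\omega|\le6\sqrt t$ and $E\,p(\omega)=\mathcal L(p)$ whenever $\deg p\le t$. Its law depends continuously on the $\gamma_l$.*

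*Proof.* Use the norm of $L^2(N(0,1))$. Expanding in Hermite polynomials shows that $\|p'\|\le\sqrt t\|p\|$ if $\deg p\le t$, and that $\|xp\|\le2\sqrt t\|p\|$ if $\deg p<t$. For $p_1,p_2$ of degree at most $t$, Leibniz's rule and Cauchy–Schwarz give

$$|\mathcal L(p_1p_2)-E[p_1p_2]|\le\tfrac12\|p_1\|\|p_2\|.$$

Thus $\mathcal L$ is positive on nonzero squares of degree at most $2t$, and $\mathcal L(1)=1$. It therefore has a Gauss quadrature rule with $t$ nodes and positive weights, which is exact up to degree $2t-1$ and depends continuously on $\mathcal L$. Let $\omega$ have this law. Each node equals $\mathcal L(xp^2)/\mathcal L(p^2)$, where $p$ is its Lagrange polynomial. Its absolute value is thus at most $3\|xp\|/\|p\|\le6\sqrt t$. □

## 4 Analysis

Sections 4.1 and 4.2 analyze the algorithms, and their constants depend only on $w$. Section 4.3 constructs the noise for one round of the lower bound. Section 4.4 assembles the proofs.

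### 4.1 Soft Robust PCA

**Lemma 9.** *With probability $1-1/(100n)$ over the tags, the following holds for every $P=(1-\epsilon)F+\epsilon Q$. The output of Localize satisfies $\operatorname{tr}(M\Sigma)\le C$, and for each $i$ some returned center $c$ satisfies $(\mu_i-c)(\mu_i-c)^T\preceq C\Sigma$.*

*Proof.* For a fixed $z$ we have $Tz\sim N(0,\|z\|_M^2I_2)$. Hence

$$\Pr[\|Tz\|_\infty>h]\le2\|z\|_M^2/h^2,\qquad\|z\|_M^2\Pr[\|Tz\|_\infty\le3h]\le9h^2 .$$

As conditions on $G$, these events are intersections of four halfspaces in $\mathbb{R}^{2n}$, or complements of such sets. They form a class of VC dimension $O(n)$. With polynomially many tags, and with the stated probability, all of their empirical frequencies are within $w/(400R^2)$ of their probabilities. Assume that this holds.

Given $P$, define

$$\operatorname{loss}(T)=\sum_iw_iF_i\big(\|T(x-\mu_i)\|_\infty>h\big),$$

$$\operatorname{spread}(T)=\sum_iE_P\big[1_{\mathcal B}\,1\{\|T(x-\mu_i)\|_\infty\le3h\}\,\|x-\mu_i\|_M^2\big].$$

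We have $E_{F_i}\|x-\mu_i\|_M^2\le1$, and $\|x-\mu_i\|_M\le2R$ on $\mathcal B$. Over the drawn tags, the average loss is therefore at most $w/50$, and the average spread is at most $k(9h^2+1)$. By Markov's inequality, some tag is within three times both bounds.

For that tag, let $p_i$ be a lattice point nearest to $T\mu_i$. Since $F(\mathcal B)\ge1-w/100$, the resulting family has mass at least $1-\epsilon-0.07w\ge1-w/3$. A centroid minimizes the mean squared distance, so this family also has $\operatorname{tr}(M\Sigma)\le1+\operatorname{spread}(T)$. The chosen family does at least as well, which proves the first assertion.

Component $i$ contributes mass $(1-\epsilon)w_i\ge3w/4$ to $P$, and the chosen family misses at most $w/2$. Some cell $S$ therefore has $(1-\epsilon)w_iF_i(S)\ge w/(4k)$. This cell is heavy, and Lemma 5 gives the second assertion. □

**Lemma 10.** *With probability $0.99$, every $\mu_i$ is within $Cn^{1/(2r)}$ of the list returned by Algorithm 2.*

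*Proof.* Suppose that Lemma 9 holds in every round. Fix $i$, and in each round choose the center that the lemma provides. Then $(\mu_i-c_j)^T\Sigma_j^{-1}(\mu_i-c_j)\le C$ for every $j$, so $\Phi(\mu_i)\le C$. If $\hat\mu$ minimizes the nonnegative quadratic $\Phi$, then Lemma 6 gives

$$C\ge\Phi(\mu_i)-\Phi(\hat\mu)=(\mu_i-\hat\mu)^T\Big(\frac1r\sum_j\Sigma_j^{-1}\Big)(\mu_i-\hat\mu)\ge\frac{\|\mu_i-\hat\mu\|^2}{Cn^{1/r}}.\qquad□$$

### 4.2 Partitioning Components

**Lemma 11.** *Suppose that each $\mu_i$ is within $E$ of some $\hat\mu_i\in\mathcal C$. Suppose also that the components are logconcave, with means at least $4(E+D)+2+2\ln(k/\eta)$ apart. Then Algorithm 3 returns a partition with error at most $\eta$.*

*Proof.* Let $u$ be the unit vector from a point $a$ toward a point $a'$. If $x$ is at least as close to $a'$ as to $a$, then

$$\langle u,x-\mu_i\rangle\ge\|a-a'\|/2-\|a-\mu_i\|.\tag{2}$$

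Take $a=\hat\mu_i$ and $\|a-a'\|\ge D$. By Chebyshev's inequality, (2) has probability at most $w/(10k)$ under $F_i$.

Every challenger to $(\hat\mu_1,\dots,\hat\mu_k)$ therefore has mass at most $\epsilon+w/10\le0.35w$, so some tuple passes. If $\hat\mu_i$ is a challenger to a tuple, its mass is at least $0.9\cdot3w/4$, and that tuple fails. Hence each $\mu_i$ is within $E+D$ of a member of the chosen tuple. By the separation, different means have different members.

Now apply (2) to two members of the chosen tuple, with $a$ the member near $\mu_i$. The right side is at least $1+\ln(k/\eta)$. A centered logconcave variable $X$ of variance at most $1$ satisfies $\Pr[|X|\ge s]\le e^{1-s}$ [18]. A union bound over the other members completes the proof. □

### 4.3 Hiding the Mean for One Round

Suppose that the algorithm has confined the mean to $\mathbb{R}^d$, and that the mean lies in an unknown $m$-dimensional subspace $V$. We spread the noise over all of $V$, at a scale of roughly $\Delta/\epsilon$ per coordinate. Noise this wide can cancel every low-degree trace of the mean's direction within $V$. We pay for the width by shrinking the other coordinates, so the norm of a point does not reveal whether it is noise. The algorithm may then learn $V$, but it learns nothing about where the mean lies inside $V$.

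Below, $O(V)$ acts as the identity on $V^\perp$.

**Lemma 12.** *There is an absolute constant $C_0$ such that the following holds. Let $t\ge2$, $m\ge C_0t^2$, $\Delta\ge\epsilon$ and $d\ge C_0mt^5\Delta^2/\epsilon^2$. Let $V=\mathbb{R}^m\subseteq\mathbb{R}^d$. There is a distribution $P=(1-\epsilon)N(\Delta e_1,I_d)+\epsilon Q$, and a number $\operatorname{ans}(f)$ for each measurable $f:\mathbb{R}^d\to[-1,1]$, such that*

1. *$\operatorname{ans}(f\circ g)=\operatorname{ans}(f)$ for every $g\in O(V)$;*
2. *$E_g\,|E_P[f\circ g]-\operatorname{ans}(f\circ g)|\le2m^{-t/8}$ for Haar-distributed $g\in O(d)$.*

*Proof.* We give $\rho=\|x\|$ the same law under $Q$ as under the Gaussian, and define $Q$ on each sphere separately. Call $\rho$ *good* if $d/2\le\rho^2\le2d$. Since $\Delta^2\le d/C_0$, a bad radius has probability $e^{-\Omega(d)}\le m^{-t/8}$. On bad spheres let $Q$ be uniform.

Fix a good $\rho$. The numbers in (1) satisfy $0\le\lambda_l\le(3\Delta)^l$. Define an operator on polynomials by $\Lambda=\sum_l\lambda_l\partial_1^l/l!$. Then (1) says that

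$$E_{F_\rho}p=(\Lambda p)(0)\quad\text{for every harmonic polynomial }p.\tag{3}$$

Let $s=48t\Delta/\epsilon$, let $Z\sim N(0,I_m)$, and take $a_i$ and $A$ from Lemma 7. The construction rests on two claims.

**Claim 13.** *There are product distributions $B_1,\dots,B_t$ on $V$ with the following properties. Their coordinates are bounded by $\rho/(2\sqrt m)$, and all coordinates except the first have mean zero. The mixture $B=\sum_i(|a_i|/A)B_i$ satisfies*

$$(1-\epsilon)(\Lambda p)(0)+\epsilon E_B\,p=(1-\epsilon)p(0)+\epsilon\sum_i\frac{|a_i|}AE\,p(isZ)\tag{4}$$

*for every polynomial $p$ of degree at most $t$.*

Let $Q_\rho=E_{y\sim B}\Pi_y$ and $P_\rho=(1-\epsilon)F_\rho+\epsilon Q_\rho$. The continuity in Lemma 8 makes this measurable in $\rho$. On the sphere of radius $\rho$, split $f$ into $f^{\le}=\sum_{l\le t}f_l$ and $f^{>}=f-f^{\le}$.

**Claim 14.** *For Haar-distributed $g\in O(d)$, we have $E_g|E_{P_\rho}[f^{>}\circ g]|\le m^{-t/8}$.*

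Define

$$\operatorname{ans}(f)=E_\rho\big[1\{\rho\text{ good}\}\,E_{P_\rho}f^{\le}\big].$$

By (3) and (H1), $E_{P_\rho}f^\le$ is the left side of (4) for $p=f^\le$. The right side is unchanged when $p$ is composed with an element of $O(V)$. Since $(f\circ g)^\le=f^\le\circ g$, this proves the first assertion. The second follows from Claim 14 and the bound on bad radii. □

*Proof of Claim 13.* Let $\eta_i=\operatorname{sign}(a_i)A(1-\epsilon)/\epsilon$. Apply Lemma 8 with $\gamma_l=-\eta_i\lambda_l/(l!\,(is)^l)$. Its hypothesis holds because

$$\sum_{l\ge1}|\gamma_l|(2\sqrt t)^l\le\frac{2\sqrt t}\epsilon\big(e^{6\Delta\sqrt t/s}-1\big)\le\frac{2\sqrt t}\epsilon\cdot\frac{12\Delta\sqrt t}s=\frac12 .$$

Call the resulting variable $\omega_1$. Obtain $\omega_2,\dots,\omega_m$ from Lemma 8 with all $\gamma_l=0$, and take all of these variables independent. Let $B_i$ be the law of $is(\omega_1,\dots,\omega_m)$. Its coordinates are at most $288t^{5/2}\Delta/\epsilon$ in absolute value, and this is at most $\rho/(2\sqrt m)$ when $C_0$ is large.

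Checking on monomials shows that, for $\deg p\le t$,

$$E_{B_i}p=E\,p(isZ)-\eta_iE\,(\Lambda p-p)(isZ).$$

Multiply by $\epsilon|a_i|/A$ and sum over $i$. The second terms contribute

$$-(1-\epsilon)\sum_ia_iE(\Lambda p-p)(isZ)=-(1-\epsilon)(\Lambda p-p)(0),$$

by Lemma 7. This is (4). □

*Proof of Claim 14.* Since $|f|\le1$, we have $\sum_l\|f_l\|_2^2\le1$. We treat each part of the mixture $P_\rho$ separately.

For $F_\rho$, equation (1) and (H2) give

$$E_g\Big(\sum_{l>t}\lambda_lf_l(ge_1)\Big)^2=\sum_{l>t}\lambda_l^2\rho^{-2l}\|f_l\|_2^2\le(3\Delta/\rho)^{2t}\le m^{-t}.$$

For the part arising from $B_i$, let $y$ and $y'$ be independent samples from $B_i$. Facts (H1)–(H3) give

$$E_g\Big(\sum_{l>t}E_yf_l(gy)\Big)^2=\sum_{l>t}\|f_l\|_2^2\,E\zeta^l,\qquad\zeta=\frac{\langle y,y'\rangle+\mathrm i\xi\sqrt{\|y\|^2\|y'\|^2-\langle y,y'\rangle^2}}{\rho^2}.$$

Because $|\zeta|\le1$, this is at most $E|\zeta|^t$. Also $|\zeta|\le|\langle y,y'\rangle|/\rho^2+|\xi|$.

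The quantity $\langle y,y'\rangle/\rho^2$ is a sum of $m$ independent terms, each bounded by $1/(4m)$, and all but one have mean zero. By Hoeffding's inequality its $L^t$ norm is $O(\sqrt{t/m})$. The same bound holds for $\xi$. Hence $E|\zeta|^t\le(Ct/m)^{t/2}\le m^{-t/4}$, where we used $m\ge C_0t^2$. Take square roots and average over the parts. □

### 4.4 Proof of the Main Theorems

*Proof of Theorem 1.* We may assume that $r\le\lceil\log_2n\rceil$, since $n^{1/(2r)}\le\sqrt2$ at that value. The list then has polynomial size. The theorem follows from Lemmas 10 and 11. □

*Proof of Theorem 2.* We first choose a chain of subspaces. Let $L=b\ln n$, and set

$$t_0=\lceil56L\rceil,\qquad t_i=\min\{t_0,\lceil56br/i\rceil\}\quad(1\le i<r).$$

Let $D_0=\lceil C_0t_0^2\rceil$ and $D_{i+1}=Kt_i^5D_i$, where $K$ is determined by $D_r=n$. Since $r^{r-1}/(r-1)!\le e^r$, we have $\prod_{i\ge1}t_i\le(Cb)^r$. Therefore

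$$K\ge c'b^{-5}(n/L^7)^{1/r}\ge2C_0\Delta^2/\epsilon^2,$$

provided that $c$ is small enough. Put $m_i=\lceil D_i\rceil$ and $V_i=\mathbb{R}^{m_i}$. Lemma 12 applies with $(m,d,t)=(m_i,m_{i+1},t_i)$ for each $i<r$.

The $t_i$ are nonincreasing, so $\ln D_i$ is concave in $i$. It follows that $m_i\ge n^{i/r}$. Hence $t_i\ln m_i\ge56L$ for every $i<r$, and the error in Lemma 12 is at most

$$2m_i^{-t_i/8}\le2e^{-7L}\le n^{-b}/100.\tag{5}$$

Let $P^{(i)}$ and $\operatorname{ans}_i$ be given by the lemma at level $i$. Extend $P^{(i)}$ from $V_{i+1}$ to $\mathbb{R}^n$ by independent standard Gaussian coordinates.

Next we define a random instance. Draw independent Haar elements $g_i\in O(V_i)$ for $0\le i\le r$. Let $g=g_rg_{r-1}\cdots g_0$ and $\mu=\Delta ge_1$. In round $j$, put $i=r-j$, and let $P_j$ be the image of $P^{(i)}$ under $g$. This is an $\epsilon$-noisy source for $N(\mu,I)$.

For a query $f$ in that round, define a function on $V_{i+1}$ by

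$$\tilde f(x)=E_zf\big(g_r\cdots g_{i+2}(x+z)\big),$$

where $z$ is a standard Gaussian in $V_{i+1}^\perp$. The true value of the query is the expectation of $\tilde f\circ g_{i+1}\cdots g_0$ under $P^{(i)}$. Consider the *ideal run*, in which the answer is

$$\operatorname{ans}_i(\tilde f\circ g_{i+1}\cdots g_0)=\operatorname{ans}_i(\tilde f\circ g_{i+1}).$$

The equality holds because $g_i\cdots g_0\in O(V_i)$.

By induction, the queries at level $i$ of the ideal run depend only on $g_r,\dots,g_{i+2}$ and the algorithm's coins. Given these, $g_{i+1}\cdots g_0$ is Haar-distributed in $O(V_{i+1})$. By Lemma 12, (5) and Markov's inequality, some answer is off by more than $\tau$ with probability at most $qn^{-b}/(100\tau)\le0.01$.

Let the oracle give the ideal answer when it is valid, and the true value otherwise. The real and ideal runs then agree with probability $0.99$. The output of the ideal run is a function of $g_r,\dots,g_1$ and the coins. Condition on these, so that $g_0$ remains Haar-distributed.

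For the first part, the conditional law of $\mu$ is symmetric. No point is at distance less than $\Delta$ from both $\mu$ and $-\mu$. The ideal run thus succeeds with probability at most $1/2$.

For the second part, let $J\in O(V_0)$ rotate the first two coordinates by $120^\circ$. Let $P_j$ be the average of the images of $P^{(i)}$ under $g$ and $gJ$. This is a noisy source for two Gaussians whose means are $\sqrt3\Delta$ apart. The ideal answers are the same for both images, so the bound on invalid answers still holds.

The choices $g_0$, $g_0J$ and $g_0J^2$ are identically distributed. They give the three pairs of vertices of an equilateral triangle. A partition with error below $1/4$ must put the majorities of the two Gaussians on different sides, and a fixed partition can do so for at most two of the three pairs. The ideal run thus succeeds with probability at most $2/3$.

In both parts, averaging over the instance gives a fixed instance with the claimed bound. □

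*Proof of Corollary 4.* We simulate each user without adding rounds. For an $\ell$-bit message, query the probability of each possible message to within $1/(400N2^\ell)$, and sample from the estimates.

For a private message with law $\mathcal K(\cdot\mid x)$, use the rejection sampling of [12]. Draw $s=\lceil e^\ell\ln(200N)\rceil$ candidates from $\mathcal K(\cdot\mid0)$. For each candidate, query $e^{-\ell}\,d\mathcal K(\cdot\mid x)/d\mathcal K(\cdot\mid0)$ at that candidate to within $1/(200Ns)$, and accept it with the probability returned. Use the first accepted candidate.

In both cases the total variation error is at most $0.01$, and $\ln(q/\tau)=O(\ell+\ln N)$. Conversely, randomized response from $O(\tau^{-2}\log(qn))$ fresh users per query answers all the queries with high probability. □

## 5 Stationary Noise

When $P$ is the same in every round, a second moment bound on a set remains true on all of its subsets. We can then control fourth moments first, and use them to show that the covariance has few large eigenvalues. This reduces the dimension from $D$ to about $D^{7/8}$ in a constant number of rounds. Applying the reduction to $x$ gives polylogarithmic error. Applying it again to $xx^T$ removes the dependence on $n$.

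### 5.1 Trimming and Lifting

In this section $n$ is large, and $a\lesssim b$ means $a\le b\log^Cn$ for an absolute constant $C$. Let $\beta=1/\ln n$.

A *feature* is a polynomial map $\phi$ of degree at most four, whose dimension and coefficients are polynomially bounded. Write $m_\phi=E_F\phi$ and

$$\Xi_S(\phi)=E_P[1_S(\phi-m_\phi)(\phi-m_\phi)^T].$$

This matrix decreases when $S$ shrinks. Localize applies to the law of a feature, with a larger polynomial radius $R$.

A *step* uses $O(1)$ rounds and produces a set $S$ with $F(S)\ge1-O(\beta)$. All sets are taken inside a ball of polynomial radius. We use $O(\log\log n)$ steps, so the intersection of all the sets has $F$-measure at least $1/2$.

Call a symmetric matrix *$D$-bounded* if all but $\lesssim D$ of its eigenvalues are $\lesssim1$. A sum of two $D$-bounded matrices is $D$-bounded. So is any matrix below a $D$-bounded one, and any matrix with $\|\cdot\|_F^2\lesssim D$.

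Klartag [19] proved that a logconcave distribution on $\mathbb{R}^n$ with covariance at most $I$ satisfies $\operatorname{Var}f\le C\log n\cdot E\|\nabla f\|^2$. Applying this repeatedly to the derivatives of a polynomial $f$ of degree at most four gives

$$\operatorname{Var}f\lesssim\sum_{l=1}^4\|E\nabla^lf\|_F^2.\tag{6}$$

**Lemma 15.** *Let $\phi$ be a $D$-dimensional feature with $\operatorname{Cov}_F\phi\preceq\kappa I$, where $\kappa\ge1$, and let $p$ be a constant. One step finds $S$ and $c$ with $\|\Xi_S(\phi)\|+\|c-m_\phi\|^2\lesssim\kappa D^{1/p}$.*

*Proof.* Scale so that $\kappa=1$. Algorithm 2 with $p$ rounds supplies $c$.

To find $S$, run $p$ modified iterations of Algorithm 2. By Lemma 9, the center returned in iteration $j$ has $\|c_j-m_\phi\|_{M_j}^2=O(1)$. The set $S_j=\{\|\phi-c_j\|_{M_j}^2\le C/\beta\}$ therefore has $F(S_j)\ge1-\beta$. Spend a second round to measure

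$$\Sigma_j=I+E_P[1_{S_j}(\phi-c_j)(\phi-c_j)^T],$$

and use this matrix in the update. Then $\operatorname{tr}(M_j\Sigma_j)\lesssim1$, and Lemma 5 gives $\Xi_{S_j}(\phi)\preceq C\Sigma_j$.

Let $S=\bigcap_jS_j$. If $v$ is a unit eigenvector of $\Xi_S(\phi)$ with eigenvalue $\gamma>0$, then $\gamma vv^T\preceq C\Sigma_j$ for every $j$. Hence $v^T\Sigma_j^{-1}v\le C/\gamma$ for every $j$, and Lemma 6 gives $\gamma\lesssim D^{1/p}$. □

**Lemma 16.** *Let $\phi$ be a $D$-dimensional feature of degree at most two with $\|\operatorname{Cov}_F\phi\|\lesssim1$. Suppose that $\operatorname{Var}_F[(\phi-m_\phi)^TA(\phi-m_\phi)]\le\theta\|A\|_F^2$ for all symmetric $A$, where $\theta\ge1$. Then one step makes $\Xi_S(\phi)$ a $\theta D^{1/8}$-bounded matrix.*

*Proof.* Use Lemma 15 with $p=24$ to find $c$ such that $e=m_\phi-c$ has $\|e\|^2\lesssim D^{1/24}$. The feature $\chi=(\phi-c)(\phi-c)^T$ has dimension at most $D^2$ and covariance $\lesssim\theta D^{1/24}$. A second use of Lemma 15, together with Cauchy–Schwarz, gives

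$$\|E_P[1_S(\chi-m_\chi)]\|_F^2\le\|\Xi_S(\chi)\|\lesssim\theta D^{1/8}.$$

Since $m_\chi=\operatorname{Cov}_F\phi+ee^T$, the matrix $E_P[1_S\chi]$ is $\theta D^{1/8}$-bounded. Finally, $\Xi_S(\phi)\preceq2E_P[1_S\chi]+2ee^T$. □

Call a feature $\Phi$ *reducible* if $\|\operatorname{Cov}_F\Phi\|\lesssim1$ and, for each subspace $W$, one step makes $\Xi_S(\operatorname{proj}_W\Phi)$ a $(\dim W)^{7/8}$-bounded matrix.

**Lemma 17.** *If $\Phi$ is reducible, then $O(\log\log n)$ steps find $S$ and $c$ with $\|\Xi_S(\Phi)\|+\|c-m_\Phi\|^2\lesssim1$.*

*Proof.* We can measure the second moment $\Gamma$ of $\operatorname{proj}_W\Phi$ on $S$ about its centroid. Lemma 5 gives $\Gamma\preceq\Xi_S\preceq C(\Gamma+\kappa I)$ with $\kappa\lesssim1$. The top eigenvectors of $\Gamma$ therefore span a subspace $W'\subseteq W$, of dimension $\lesssim(\dim W)^{7/8}$, such that $\Xi_S$ has norm $\lesssim1$ on the complement of $W'$ in $W$.

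Start from the whole space and repeat. After $O(\log\log n)$ steps the dimension is $\lesssim1$, and Lemma 15 handles what remains. Intersect all the sets. The space is now split into $O(\log\log n)$ orthogonal blocks, and each diagonal block of $\Xi_S(\Phi)$ has norm $\lesssim1$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Take $c$ to be the centroid and apply Lemma 5. □

### 5.2 Proof of Theorem 3

By (6) and Lemma 16, the feature $x$ is reducible. Apply Lemma 17 and move the origin to the point that it returns. We then have $\|\mu\|\lesssim1$, and a set $S_1$ with $\|E_P[1_{S_1}xx^T]\|\lesssim1$. The matrix $N=E_Fxx^T$ also has norm $\lesssim1$. From now on, all sets are intersected with $S_1$.

**Claim 18.** *The feature $xx^T$ is now reducible.*

Given the claim, Lemma 17 and Cauchy–Schwarz yield a set $S$ with

$$\|E_P[1_Sxx^T]-P(S)N\|_F\lesssim1 .$$

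Since $N\preceq I+\mu\mu^T$, only $\lesssim1$ eigenvalues of $E_P[1_Sxx^T]$ exceed $2$. Let $W$ be a subspace of dimension $n'=\lceil\log^Cn\rceil$ that contains their eigenvectors. Lemma 5 with $c=0$ gives $\|\operatorname{proj}_{W^\perp}\mu\|=O(1)$.

The marginal on $W$ is an instance of the same problem in dimension $n'$. Repeat the argument once on this marginal. At the cost of another $O(1)$ error, the dimension drops to $n''=(\log\log n)^{O(1)}$.

A $1/2$-net of the remaining unit sphere has at most $5^{n''}\le n$ points. One round of threshold queries finds an approximate median of $\langle u,x\rangle$ for each $u$ in the net. By Chebyshev's inequality, each median is within $O(1)$ of $\langle u,\mu\rangle$. Linear programming finds a point consistent with all of these estimates, and this point has error $O(1)$.

The calls to Localize fail with total probability $o(1)$. For bounded $n$, the last round alone suffices. It remains to prove the claim.

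*Proof of Claim 18.* The covariance bound follows from (6). Let $A_1,\dots,A_D$ be an orthonormal basis of a space of symmetric matrices, and let $\phi_i=x^TA_ix$. The matrix $\sum_iA_i^2$ has trace $D$. Let $U$ be the span of its top $\lceil D^{1/4}\rceil$ eigenvectors. Let $\pi$ be the projection onto $U^\perp$, and put $B_i=\pi A_i\pi$. Then

$$\Big\|\sum_iB_i^2\Big\|\le D^{3/4},\qquad\Big\|\sum_ia_iB_i\Big\|_F\le\|a\|\quad\text{for all }a.\tag{7}$$

Write $\phi=\phi'+\phi''$ with $\phi'_i=x^TB_ix$. Since $\Xi_S(\phi)\preceq2\Xi_S(\phi')+2\Xi_S(\phi'')$, we may treat the two parts separately.

*The part $\phi'$.* By Lemma 16, it suffices to verify its variance hypothesis with $\theta\lesssim D^{3/4}$. Condition (7) is invariant under orthogonal changes of the basis. We may therefore take the quadratic form to be $f=\sum_i\nu_iz_i^2$, where $z_i=\phi_i'-E\phi_i'$ and $\|\nu\|=1$. We bound the four terms of (6).

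The tensor $\nabla^4f$ is $24$ times the symmetrization of $\sum_i\nu_iB_i\otimes B_i$, so by (7) its norm is at most $24$. Since $f$ has no cubic term, $\|E\nabla^3f\|_F\le24\|\mu\|\lesssim1$.

For a symmetric $Y$ with $\|Y\|_F=1$,

$$\langle Y,E\nabla^2f\rangle=8\sum_i\nu_i\langle B_iY,NB_i\rangle\lesssim\Big(\sum_i\|B_iY\|_F^2\Big)^{1/2}\le D^{3/8}.$$

For a unit vector $y$, using $Ez_i^2\lesssim1$,

$$\langle y,E\nabla f\rangle=4\sum_i\nu_iE[z_i\langle B_iy,x\rangle]\lesssim\Big(\sum_i\|B_iy\|^2\Big)^{1/2}\le D^{3/8}.$$

Thus $\operatorname{Var}f\lesssim D^{3/4}$, as required.

*The part $\phi''$.* Let $V=U+\sum_iA_iU$, which has dimension $O(D^{5/4})$. Write $x_U$ and $x_V$ for the projections of $x$. For $A=\sum_ia_iA_i$,

$$\langle a,\phi''\rangle=x_U^TA(I+\pi)x=x_U^TA(I+\pi)x_V .$$

Hence $\phi''=J(x_U\otimes x_V)$ for a linear map $J$ with $\|J\|\le2$.

Apply Lemma 15 with $p=10$ to $x_Vx_V^T$, so that $\|\Xi_S(x_Vx_V^T)\|\lesssim D^{1/4}$. By Markov's inequality, we may also require $\|x_U\|^2\lesssim D^{1/4}$ on $S$. With $N_V=E_Fx_Vx_V^T$, write

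$$E_P[1_S\,x_Ux_U^T\otimes x_Vx_V^T]=E_P[1_S\,x_Ux_U^T]\otimes N_V+\mathcal E .$$

The first term has norm $\lesssim1$, because $S\subseteq S_1$. Applying Cauchy–Schwarz to each entry of $x_Ux_U^T$ gives

$$\|\mathcal E\|_F^2\le E_P[1_S\|x_U\|^4]\cdot\|\Xi_S(x_Vx_V^T)\|\lesssim D^{3/4}.$$

So $E_P[1_S\phi''\phi''^T]$ is $D^{3/4}$-bounded. The same is true of $\Xi_S(\phi'')$, which is at most twice this matrix plus a matrix of rank one. This proves the claim and Theorem 3. □
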